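\documentclass[12pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{hyperref}

\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\WW}{\mathbb W}
\newcommand{\rr}{\mathbb R}
\newcommand{\CF}{\mathcal F}
\newcommand{\CG}{\mathcal G}
\newcommand{\CH}{\mathcal H}
\newcommand{\CT}{\mathcal T}
\newcommand{\CE}{\mathcal E}
\newcommand{\sk}{\mathsf k}
\newcommand{\dl}{\delta}
\newcommand{\Dl}{\Delta}
\newcommand{\ka}{\kappa}
\newcommand{\e}{\varepsilon}
\newcommand{\qv}[1]{\langle #1\rangle}
\renewcommand{\Re}{\operatorname{Re}}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{ass}[thm]{Assumption}
\theoremstyle{definition}
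\newtheorem{exm}[thm]{Example}

\begin{document}
\title[A sharp regularity threshold for the sensor]{Partially Observed Control of a Stochastic Heat Equation with Correlated Noise: A Sharp Regularity Threshold for the Sensor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This work determines how far the regularity of the sensor can be lowered in the reference-measure formulation of partially observed control, for a linear stochastic heat equation on an interval. The only noise in the state is the scalar observation noise, and the control acts through the same spatial profile. The sensor is bounded and may depend on time, but not on the control. For the constant profile, the state equation has a unique strong solution for every sensor with modulus of continuity $r\log^\ka(1/r)$ if and only if $\ka\le 7/4$. For profiles whose Fourier coefficients decay like $k^{-s-1/2}$, with $s>0$ not an even integer, the threshold is $(3+s)/2$. Above the threshold we construct a sensor for which the filter of the uncontrolled state has no atoms at any positive time, although the initial state is known. For this sensor the branching particle filter does not converge, and partial observation strictly raises the value of a linear-quadratic problem over step controls.
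\end{abstract}
\maketitle

\section{Introduction}

This work concerns the change of measure on which much of partially observed control is built. One takes the observation to be a Brownian motion under a reference probability, solves the state equation on that space, and recovers the physical probability from a likelihood ratio; see Fleming and Pardoux \cite{FP82} and Bensoussan \cite{Ben92}. Li and Tang \cite{LT95} and Tang \cite{Tan98} derived general maximum principles in this formulation. Cao, Qian, and Yin \cite{CQY25} carried the theory to semilinear stochastic partial differential equations (SPDEs) that share finitely many Brownian motions with the observation, and they proposed an algorithm based on a branching particle filter. Systems with jumps are treated in \cite{QYCZ26}.

Hypothesis (H2) of \cite{CQY25} asks that the sensor, that is, the drift $h$ of the observation, have a bounded derivative. If the noises are independent, $h$ appears only in the likelihood, and the formulation makes sense for any bounded Borel sensor. If they are correlated through a coefficient $g$, the term $-gh$ enters the drift of the state. Both the maximum principle and the particle algorithm then rely on a strong solution of this equation. We ask how far (H2) can be weakened before that solution ceases to exist.

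Since $-gh$ points in the direction of the noise, this is a question of regularization by noise. Nondegenerate finite-dimensional equations with bounded measurable drift have strong solutions \cite{Zvo74,Ver80,Dav07}, whereas path-dependent ones need not \cite{Tsi75}. For finite chains through which the noise has to propagate, H\"older exponents close enough to one suffice \cite{CHM22}. The results in Hilbert spaces \cite{DF10,DFPR13,MP17} use infinite-dimensional noise. In the negative direction, the closest work is that of Hess-Childs and Rowan \cite{HR26}, who showed by random constructions that the known H\"older thresholds are sharp for planar equations with additive Brownian noise, or fractional noise of Hurst index above $1/2$. For a heat equation driven by one Brownian motion that reaches infinitely many modes, we know of no published criterion better than Osgood's, which ignores the noise and allows the modulus $r\log(1/r)$. Nor do we know of a published counterexample.

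We find the exact threshold in the following model. Let $\Lambda=(0,\pi)$, let $\Dl$ be the Dirichlet Laplacian, and fix $g,x_0\in L^2(\Lambda)$. The state and the observation are
\begin{equation}\label{system}
dx_t=[\Dl x_t+g\,u_t]\,dt+g\,dB_t,\qquad dY_t=h(t,x_t)\,dt+dB_t,\qquad t\in[0,1],
\end{equation}
where $B$, $Y$, and the control $u$ are scalar and $Y_0=0$. For $g\equiv1$, the state equation is that of \cite{CQY25} with $b(x,u)=u$ and $\sigma=0$. Eliminating $B$ gives
\begin{equation}\label{ref}
dx_t=[\Dl x_t+g\,(u_t-h(t,x_t))]\,dt+g\,dY_t .
\end{equation}
Here $Y$ is a Brownian motion under the reference measure $\PP$, and $B$ is one under
\[
d\QQ=\exp\Big(\int_0^1h(t,x_t)\,dY_t-\frac12\int_0^1h(t,x_t)^2dt\Big)d\PP .
\]
As in the numerical example of \cite{CQY25}, the cost is quadratic:
\begin{equation}\label{cost}
J(u)=\frac12\,\EE^\QQ\Big[\int_0^1\big(\|x_t\|^2+u_t^2\big)dt+\|x_1\|^2\Big].
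\end{equation}

For $g\equiv1$, we show that the noise raises Osgood's exponent from $1$ to exactly $7/4$. Every bounded sensor with modulus $r\log^{7/4}(1/r)$ gives a unique strong solution of \eqref{ref}. There is a time-dependent sensor with modulus $r\log^\ka(1/r)$ for all $\ka>7/4$ that gives none. A variant independent of time has this modulus for all $\ka>2$. In particular, the framework of \cite{CQY25} cannot be extended to all H\"older continuous sensors of any given order less than one. The same threshold decides whether partial observation can increase the optimal cost. Our positive results concern the state equation and the value. We do not claim a maximum principle for nondifferentiable sensors.

The following heuristic explains the exponent. Let $g$ have $s$ derivatives in $L^2$, so that $s=1/2$ for $g\equiv1$ because of the boundary condition. Suppose two solutions are at distance $e^{-L}$. By analyticity of the heat semigroup, a linear functional that responds to disturbances of age $\tau$ can ignore fresh noise, to accuracy $e^{-L}$, only for a time $\dl\approx\tau/L$. Its response is then of size $\tau^{s/2}$. The sensor outputs decorrelate after time $\dl$, so in time $\tau$ the distance can be multiplied by about $L^\ka\tau^{s/2}\sqrt{\tau\dl}$. This factor equals one at $\tau=L^{-(2\ka-1)/(2+s)}$, and these times are summable over $L\in\mathbb N$ exactly when $\ka>(3+s)/2$.

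Our counterexample borrows its architecture from \cite{HR26}: a random drift is refreshed many times at each scale, the scales are run through in finite time, and separation is converted into nondegeneracy of a conditional law. The new ingredient is a family of functionals that hide the recent noise. The uniqueness proof uses dyadic averaging in the spirit of \cite{Dav07,CG16,Le20}. It also uses the classical duality between unique continuation and the cost of control; see \cite{FR71,Rob95}.

Section~\ref{sec:ass} contains the assumptions and the main results. Section~\ref{sec:unique} proves strong well-posedness, and Section~\ref{sec:counter} constructs the counterexamples. Section~\ref{sec:control} treats the optimal value and the particle filter. Examples and concluding remarks are given in Sections~\ref{sec:ex} and~\ref{sec:rem}.

\section{Notation and assumptions}\label{sec:ass}

Let $H=L^2(\Lambda)$, with norm $\|\cdot\|$ and basis $e_k(\lambda)=\sqrt{2/\pi}\sin k\lambda$. Put $g_k=\qv{g,e_k}$ and $S(t)=e^{t\Dl}$. We write $\|\cdot\|_2$ for the $L^2(\Omega)$ norm of a real or $H$-valued random variable. The positive constants $K$ and $c$ may change from line to line.

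\begin{ass}\label{ass}
For some $s>0$ that is not an even integer,
\begin{itemize}
\item[{\rm(A1)}] $|g_k|\le Kk^{-s-1/2}$ for all $k$;
\item[{\rm(A2)}] $|g_k|\ge ck^{-s-1/2}$ for all odd $k$.
\end{itemize}
\end{ass}

Condition (A1) is in force throughout, and we set $\ka_*=(3+s)/2$. For $\ka>0$, let $\CH_\ka$ be the set of bounded Borel functions $h:[0,1]\times H\to\rr$ such that
\[
|h(t,x)-h(t,y)|\le K\|x-y\|\log^\ka\big(e+\|x-y\|^{-1}\big)
\]
for some $K$ and all $t$ and $x\ne y$. These classes increase with $\ka$. An equivalent condition is
\begin{equation}\label{mod}
|h(t,x)-h(t,y)|\le K\ell^\ka\big(\|x-y\|+e^{-\ell}\big)\qquad\text{for all }\ell\ge1 .
\end{equation}

By (A1), $g$ lies in the domain of a positive power of $-\Dl$, so $\int_0^\infty\|\Dl S(r)g\|dr<\infty$. Integration by parts gives
\begin{equation}\label{ibp}
\Big\|\int_a^bS(r)g\,\phi(r)\,dr\Big\|\le K_0\sup_{a\le r\le b}\Big|\int_a^r\phi\Big|,\qquad 0\le a\le b .
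\end{equation}
It also defines the stochastic convolution for every continuous path $w$ with $w_0=0$:
\[
X_t(w)=S(t)x_0+\int_0^tS(t-r)g\,dw_r:=S(t)x_0+g\,w_t+\int_0^t\Dl S(t-r)g\;w_r\,dr .
\]
A \emph{solution} of \eqref{ref}, on a filtered space with an $\CF_t$-Brownian motion $Y$, is a continuous adapted process with $x=X\big(Y+\int_0^\cdot(u_r-h(r,x_r))dr\big)$. It is \emph{strong} if it is adapted to the augmented filtration $\CF^Y_t$ of $Y$.

Let $\WW$ be Wiener measure. For a bounded Borel sensor, put
\begin{gather*}
\CT_hw=w+\int_0^\cdot h(r,X_r(w))\,dr,\\
\CE_h(w)=\exp\Big(-\int_0^1h(r,X_r(w))\,dw_r-\frac12\int_0^1h(r,X_r(w))^2dr\Big).
\end{gather*}
By Girsanov's theorem, \eqref{ref} with $u=0$ has a solution on some filtered space, and every solution satisfies
\begin{equation}\label{law}
\EE^\PP\,\Phi(x,Y)=\int\Phi(X(w),\CT_hw)\,\CE_h(w)\,\WW(dw)
\end{equation}
for bounded Borel $\Phi$. Thus weak existence and uniqueness in law always hold for $u=0$.

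\subsection{Main results}

\begin{thm}[Strong well-posedness]\label{thm:pos}
Assume {\rm(A1)} and let $h\in\CH_{\ka_*}$. For every $x_0\in H$ and every bounded $\CF^Y_t$-progressive control, \eqref{ref} has a strong solution, and pathwise uniqueness holds.
\end{thm}

\begin{thm}[Sharpness]\label{thm:neg}
Assume {\rm(A1)} and {\rm(A2)}, and let $x_0\in H$. There is a sensor
\[
h\in\bigcap_{\ka>\ka_*}\CH_\ka,
\]
smooth on $(0,1]\times H$, with the following property. For $u=0$ and every $t\in(0,1]$, the conditional laws of $x_t$ given $\CF^Y_1$ and given $\CF^Y_t$ almost surely have no atoms, under both $\PP$ and $\QQ$. In particular, \eqref{ref} with $u=0$ has no strong solution.
\end{thm}

\begin{thm}[Sensors independent of time]\label{thm:aut}
Assume {\rm(A1)} and {\rm(A2)}, and let $g_2=0$ and $x_0=e_2$. There is a sensor $h^\circ:H\to\rr$, belonging to $\CH_\ka$ for all $\ka>\max\{\ka_*,2\}$, for which \eqref{ref} with $u=0$ has no strong solution.
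\end{thm}

A \emph{step control} is a control that, on each interval $(t_i,t_{i+1}]$ of a finite deterministic partition, equals a bounded Borel function of $Y_{\cdot\wedge t_i}$. Given $B$, the closed-loop system \eqref{system} is then solved interval by interval, for any bounded Borel sensor. Let $V(h)$ be the infimum of \eqref{cost} over step controls. Let $V_0\le V(h)$ be the value under full information, that is, the infimum over square-integrable controls adapted to $B$.

\begin{thm}[Price of partial observation]\label{thm:value}
Assume {\rm(A1)} and $g\neq0$, and let $h$ be bounded and Borel. Then $V(h)=V_0$ if and only if \eqref{ref} with $u=0$ has a strong solution. Hence $V(h)=V_0$ for all $h\in\CH_{\ka_*}$, while $V(h)>V_0$ for the sensors of Theorems~\ref{thm:neg} and~\ref{thm:aut}.
\end{thm}

\section{Averaging estimates and strong well-posedness}\label{sec:unique}

In this section $\ka=\ka_*$ and $h\in\CH_\ka$. Constants depend only on $g$, $s$, and $h$.

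\subsection{Unique continuation in time}
For $\psi\in H$, let $\sk_\psi(r)=\qv{S(r)g,\psi}$.

\begin{lem}\label{lem:uc}
Let $0<\dl\le\tau\le1$ and $\ell\ge\ell_0:=(s+1)\log(e/\dl)$. If $\|\psi\|\le1$ and $\|\sk_\psi\|_{L^2(0,\dl)}\le e^{-\ell}$, then
\[
|\sk_\psi(r)|+\tau|\sk_\psi'(r)|\le K\tau^{s/2}e^{-c\ell\dl/\tau},\qquad r\in[\tau,4\tau],
\]
where $0<c\le 1$.
\end{lem}

\begin{proof}
The function $\sk(z)=\sum_kg_k\qv{\psi,e_k}e^{-k^2z}$ is analytic for $\Re z>0$. Let $\nu$ be the integer with $\nu<s/2<\nu+1$. Let $P$ be the polynomial obtained by replacing each exponential with its Taylor polynomial of degree $\nu$. By the Cauchy--Schwarz inequality and (A1),
\[
|\sk(z)-P(z)|^2\le K\sum_kk^{-2s-1}\min\big\{(k^2|z|)^{2\nu},(k^2|z|)^{2\nu+2}\big\}\le K|z|^s .
\]
Hence $\|P\|_{L^2(0,\dl)}\le K\dl^{(s+1)/2}$. By scaling and equivalence of norms on polynomials of degree at most $\nu$, we get $|P(z)|\le K\dl^{s/2}(1+|z|/\dl)^\nu$. Therefore, for a suitable $K_1\ge1$,
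\[
\Psi(z)=\frac{\sk(\dl z)}{K_1\dl^{s/2}(1+z)^{s/2}}
\]
is bounded by one for $\Re z>0$. Moreover $\|\Psi\|_{L^2(0,1)}\le\dl^{-(s+1)/2}e^{-\ell}\le e^{-\ell/2}$.

Let $\varrho=\max_{[1/2,1]}|\Psi|$. Cauchy's estimate gives $|\Psi'|\le2$ on $[1/2,1]$, so $|\Psi|\ge\varrho/2$ on a subinterval of length $\varrho/4$. Thus $\varrho^3/16\le e^{-\ell}$, and $\varrho\le3e^{-\ell/3}$.

The potential
\[
G(z)=\int_{1/2}^1\log\Big|\frac{z+y}{z-y}\Big|\,dy
\]
is bounded and continuous on the closed right half-plane, harmonic off $[1/2,1]$, and zero on the imaginary axis. Its integrand equals $-\frac12\log(1-4y\Re z/|z+y|^2)$, so $G(z)\ge\Re z/(2|z+1|^2)$. On the slit half-plane, the function $\log|\Psi|+\ell G/(3\sup G)$ is subharmonic and bounded above. Its upper limits at finite boundary points are at most $\log3$. The Phragm\'en--Lindel\"of principle yields
\[
|\Psi(z)|\le3\exp\big(-c\ell\,\Re z/|z+1|^2\big).
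\]
It follows that $|\sk|\le K\tau^{s/2}e^{-c\ell\dl/\tau}$ within distance $\tau/2$ of $[\tau,4\tau]$. Cauchy's estimate gives the bound on $\sk'$.
\end{proof}

\subsection{The averaged sensor}
For a Brownian motion $w$, define
\[
h_\dl(t,x)=\EE\,h\Big(t,x+\int_0^\dl S(r)g\,dw_r\Big).
\]
We say that $\eta\in H$ is \emph{of type $(\tau,m)$} if $\eta=\int_\tau^{4\tau}S(r)g\,\phi(r)dr$ for an integrable $\phi$ with $|\int_\tau^r\phi|\le m$ for all $r\in[\tau,4\tau]$.

\begin{lem}\label{lem:smooth}
Let $0<\dl\le\tau\le1$ and $L\ge1$, and let $\eta$ be of type $(\tau,m)$. Then for all $t$ and $x$,
\[
|h_\dl(t,x+\eta)-h_\dl(t,x)|\le\beta(\dl):=Km\Big[\log^\ka\frac e\dl+\tau^{s/2}\min\Big\{L,\frac\tau\dl\Big\}^\ka\Big]+KL^\ka e^{-L}.
\]
\end{lem}

\begin{proof}
We suppress $t$. For $v\in L^2(0,\dl)$, put $Rv=\int_0^\dl S(r)g\,v(r)dr$. By \eqref{mod}, the function $x\mapsto\inf_y\{h(y)+K\ell^\ka\|x-y\|\}$ is $K\ell^\ka$-Lipschitz and differs from $h$ by at most $K\ell^\ka e^{-\ell}$. By the Cameron--Martin theorem and Pinsker's inequality, the laws of $w$ and $w+\int_0^\cdot v$ differ by at most $\|v\|_{L^2}$ in total variation. Hence
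\begin{equation}\label{shift}
|h_\dl(x+Rv)-h_\dl(x)|\le K\ell^\ka\big(\|Rv\|+e^{-\ell}\|v\|_{L^2}\big),\qquad\ell\ge1 .
\end{equation}

We next approximate $\eta$ by vectors $Rv$. Let $\ell\ge\ell_0$. Since $R^*\psi$ is the restriction of $\sk_\psi$ to $(0,\dl)$, the distance from $\eta$ to the closed convex set $\{Rv:\|v\|_{L^2}\le K_0me^\ell\}$ equals
\[
\sup_{\|\psi\|\le1}\Big\{\qv{\eta,\psi}-K_0me^\ell\|\sk_\psi\|_{L^2(0,\dl)}\Big\}.
\]
By \eqref{ibp}, $\|\eta\|\le K_0m$. So the expression in braces is nonpositive unless $\|\sk_\psi\|_{L^2(0,\dl)}\le e^{-\ell}$. In that case we integrate $\qv{\eta,\psi}=\int_\tau^{4\tau}\sk_\psi\phi$ by parts and use Lemma~\ref{lem:uc}. The distance is therefore at most $Km\tau^{s/2}e^{-c\ell\dl/\tau}$. Taking $\ell_p=\ell_0+p\tau/\dl$ for $p=0,1,\dots$, we obtain $v_p$ with
\[
\|v_p\|_{L^2}\le K_0me^{\ell_p},\qquad\|\eta-Rv_p\|\le Km\tau^{s/2}e^{-cp}.
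\]

By \eqref{shift} with $\ell=\ell_0$, we have $|h_\dl(x+Rv_0)-h_\dl(x)|\le Km\ell_0^\ka$. We bound the remaining difference $|h_\dl(x+\eta)-h_\dl(x+Rv_0)|$ in two ways. First, by \eqref{mod} it is at most $KL^\ka(m\tau^{s/2}+e^{-L})$. Second, we apply \eqref{shift} to each $v_p-v_{p-1}$ with $\ell=2\ell_p$. Since $e^{-\ell_p}\le\tau^{s/2}e^{-p}$ and $h_\dl$ is continuous, this gives the bound
\[
Km\tau^{s/2}\sum_{p\ge1}\ell_p^\ka e^{-cp}\le Km\tau^{s/2}\big(\ell_0^\ka+(\tau/\dl)^\ka\big).
\]
We use the first bound if $L\le\tau/\dl$ and the second otherwise.
\end{proof}

\begin{lem}\label{lem:avg}
Let $x=X(w)$ for an $\CF_t$-Brownian motion $w$. Let $I\subset[0,1]$ be an interval with left endpoint $a$ and length $|I|\le\tau\le1$. Let $(y_t,\eta_t)_{t\in I}$ be a measurable $H^2$-valued process and $m$ a random variable, all $\CF_a$-measurable, with each $\eta_t$ of type $(\tau,m)$. Put $\varphi_t=h(t,x_t+y_t+\eta_t)-h(t,x_t+y_t)$. Then for $L\ge1$,
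\[
\Big\|\sup_{t\in I}\Big|\int_a^t\varphi_r\,dr\Big|\Big\|_2\le K|I|\Big[\log^\ka\frac e{|I|}+\Big(\frac{\tau}{|I|}\Big)^{1/2}\tau^{s/2}L^{\ka-1/2}\Big]\|m\|_2+K|I|L^\ka e^{-L}.
\]
\end{lem}

\begin{proof}
The variable $x_t-S(\dl)x_{t-\dl}$ is independent of $\CF_{t-\dl}$ and has the law used to define $h_\dl$. Lemma~\ref{lem:smooth} therefore gives
\[
|\EE[\varphi_t\mid\CF_{t-\dl}]|\le\beta(\dl),\qquad 0<\dl\le t-a .
\]
Note that $\beta$ is nonincreasing. Let $\dl_i=2^{-i}|I|$, and put
\[
\varphi^i_t=\EE[\varphi_t\mid\CF_{a\vee(t-\dl_i)}],\qquad D^i_t=\varphi^{i+1}_t-\varphi^i_t .
\]
If $t-a\le\dl_{i+1}$, then $D^i_t=0$. Otherwise $|D^i_t|\le2\beta(\dl_{i+1})$. Also, $D^i_t$ is $\CF_t$-measurable and has zero mean given $\CF_{a\vee(t-\dl_i)}$.

Cut $I$ into $2^i$ blocks of length $\dl_i$. The integrals of $D^i$ over the even blocks are martingale differences, and so are those over the odd blocks. Doob's inequality, with the trivial bound on an incomplete block, gives
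\[
\Big\|\sup_{t\in I}\Big|\int_a^tD^i_r\,dr\Big|\Big\|_2\le K(\dl_i|I|)^{1/2}\|\beta(\dl_{i+1})\|_2 .
\]
The same argument bounds the contribution of $\varphi-\varphi^i$ by $K(\dl_i|I|)^{1/2}\sup|h|$, which tends to zero. Finally, $\int_I|\varphi^0_t|dt\le\sum_i\dl_{i+1}\beta(\dl_{i+1})$. The quantity to be estimated is thus at most $K\sum_i(\dl_i|I|)^{1/2}\|\beta(\dl_{i+1})\|_2$. Since $\ka>1/2$,
\[
\sum_i\dl_i^{1/2}\min\{L,\tau/\dl_{i+1}\}^\ka\le K(\tau/L)^{1/2}L^\ka ,
\]
and the lemma follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:pos}}
Let $x$ and $x'$ be two solutions on the same filtered space. After an equivalent change of measure, $w=Y+\int_0^\cdot(u_r-h(r,x_r))dr$ is an $\CF_t$-Brownian motion, and $x=X(w)$. We work under this measure. Put
\[
f_t=h(t,x_t)-h(t,x'_t),\qquad\xi_t=x'_t-x_t=\int_0^tS(t-r)g\,f_r\,dr,\qquad F_t=\sup_{r\le t}\Big|\int_0^rf\Big| .
\]
By \eqref{ibp}, $\|\xi_t\|\le2K_0F_t$. We will find a constant $\theta\in(0,1)$ such that, for deterministic $t_*$, the identity $F_{t_*}=0$ a.s.\ implies $F_t=0$ a.s.\ for $t<t_*+\theta$, $t\le 1$. This gives pathwise uniqueness.

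For a large integer $k$, let
\[
\mu=2^k,\qquad L=\theta\mu\ge1,\qquad n=\lceil2\ka\rceil k,\qquad M=\sup_{t\le1}e^{-\mu(t-t_*)}\|F_t\|_2<\infty .
\]
For $t\in[0,1)$ and $j\ge0$, set
\[
t_j=2^{-j}(\lfloor2^jt\rfloor-1)^+,\qquad\xi^j_t=\int_0^{t_j}S(t-r)g\,f_r\,dr .
\]
Then $t_0=0$, $t_{j-1}\le t_j$, and $t-t_{j-1}\le4\cdot2^{-j}$. Also $t-t_j\ge2^{-j}$ unless $t_j=0$. Hence $\xi^j_t-\xi^{j-1}_t$ is of type $(2^{-j},2F_{t_j})$. We decompose $-f=\sum_{j=1}^nf^j+f^*$, where
\[
f^j_t=h(t,x_t+\xi^j_t)-h(t,x_t+\xi^{j-1}_t),\qquad f^*_t=h(t,x_t+\xi_t)-h(t,x_t+\xi^n_t).
\]

Fix a dyadic interval $[a,b)$ of length $1/\mu$ with $b>t_*$, and put $M_b=Me^{\mu(b-t_*)}$. Let $z_j=\mu2^{-j}$. On each dyadic subinterval $I$ of length $\min\{2^{-j},1/\mu\}$, the times $t_{j-1}$ and $t_j$ are constant and at most $\inf I$. Moreover $\|F_{t_j}\|_2\le M_be^{-z_j}$. We apply Lemma~\ref{lem:avg} to $f^j$ on each such $I$ and add. Because $\ka-1/2=1+s/2$,
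\[
\Big\|\sup_{a\le t\le b}\Big|\int_a^tf^j\Big|\Big\|_2\le K\Big[\frac{k^\ka}\mu+\theta^{1+s/2}z_j^{s/2}(1+z_j)^{1/2}e^{-z_j}\Big]M_b+\frac K\mu L^\ka e^{-L}.
\]
Since $s>0$, the sum of $z_j^{s/2}(1+z_j)^{1/2}e^{-z_j}$ over $j$ is bounded independently of $k$.

For the remainder, \eqref{mod} gives $\|f_r\|_2\le KL^\ka(M_b+e^{-L})$ when $r\le b$. We have $t-t_n\le2\cdot2^{-n}\le2L^{-2\ka}$. A second use of \eqref{mod} thus gives $\|f^*_t\|_2\le KM_b+KL^\ka e^{-L}$ on $[a,b)$. Altogether,
\[
\Big\|\sup_{a\le t\le b}\Big|\int_a^tf\Big|\Big\|_2\le K\Big(\frac{k^{\ka+1}}\mu+\theta\Big)M_b+\frac{Kk}\mu L^\ka e^{-L}.
\]

For $t\ge t_*$, we add these bounds over the dyadic intervals that meet $[0,t]$. Those with $b\le t_*$ contribute nothing, and the $M_b$ form a geometric sequence with ratio $e$. We obtain
\[
M\le K_2\big(k^{\ka+1}/\mu+\theta\big)M+KkL^\ka e^{-L},
\]
where $K_2\ge1$ is independent of $k$, $\theta$, and $t_*$. Choose $\theta=1/(4K_2)$. For large $k$ the first term can be absorbed, so
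\[
\|F_t\|_2\le Kk\mu^\ka e^{\mu(t-t_*-\theta)} .
\]
If $t<t_*+\theta$, the right side tends to zero as $k\to\infty$. This proves pathwise uniqueness.

For $u=0$, \eqref{ref} is equivalent to the scalar path-dependent equation $dw_t=dY_t-h(t,X_t(w))dt$. By the Yamada--Watanabe theorem \cite[Theorem~IX.1.7]{RY99}, weak existence and pathwise uniqueness give $x=\mathcal X(Y)$ for a nonanticipating Borel map $\mathcal X$. For bounded $u$, the law of $Y+\int_0^\cdot u$ is equivalent to $\WW$, so $\mathcal X(Y+\int_0^\cdot u)$ is a strong solution. \qed

\section{Sensors without a strong solution}\label{sec:counter}

In this section both (A1) and (A2) hold, and $u=0$.

\subsection{Functionals that hide the recent noise}

\begin{lem}\label{lem:kernel}
For all small $\tau>0$ there is $\psi\in H$, orthogonal to the even modes, such that
\[
|\sk_\psi(r)|\le e^{-\tau/(4r)}\quad(r>0),\qquad\sk_\psi(r)\ge c\quad(\tau/2\le r\le2\tau).
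\]
Moreover $\|\Dl^j\psi\|\le K\tau^{-j-s/2}$ for $j=0,1,2$, and $\|\sk_\psi'\|_{L^2(0,\infty)}\le K\tau^{-1/2}$.
\end{lem}

\begin{proof}
Fix a nonzero $\phi\in C_c^\infty(1,2)$ with $0\le\phi\le1$. Let $v(y)=\sum_{j\in\mathbb Z}(-1)^j\phi(|y-j\pi|/\sqrt\tau)$. This function is even, and $v(y+\pi)=-v(y)$. Hence $v(y)=\sum_{k\text{ odd}}c_k\cos ky$, where
\[
c_k=\frac{4\sqrt\tau}\pi\int\phi(y)\cos(k\sqrt\tau\,y)\,dy,\qquad|c_k|\le K_p\sqrt\tau\,(1+k\sqrt\tau)^{-p}\quad\text{for every }p .
\]
Put $\psi=\sum_{k\text{ odd}}c_kg_k^{-1}e_k$. The bounds on $\Dl^j\psi$ follow from (A2). For a standard normal variable $Z$,
\[
\sk_\psi(r)=\sum_kc_ke^{-k^2r}=\EE\,v(\sqrt{2r}Z).
\]
The series gives $\|\sk_\psi'\|_{L^2}\le\sum_kk|c_k|\le K\tau^{-1/2}$. Since $|v|\le1$ and $v=0$ on $[-\sqrt\tau,\sqrt\tau]$, the Gaussian tail bound gives $|\sk_\psi(r)|\le e^{-\tau/(4r)}$. Finally,
\[
\sk_\psi(r)\ge\EE\,\phi(\sqrt{2r/\tau}\,|Z|)-\PP(\sqrt{2r}\,|Z|\ge\pi/2)\ge c
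\]
for $r\in[\tau/2,2\tau]$ and small $\tau$.
\end{proof}

\subsection{The random sensor}
For $n\ge2$, define
\[
q_n=\log^2n,\qquad\tau_n=\frac1{nq_n},\qquad\dl_n=\tau_n^2,\qquad a_n=n^{3/2}q_n^3e^{-n},\qquad T_n=\sum_{k>n}\tau_k .
\]
We use indices $n\ge n_0$, where $n_0$ is a sufficiently large constant; in particular $T_{n_0-1}\le1$. \emph{Stage} $n$ is the interval $[T_n,T_{n-1}]$, so stages with larger index come earlier. It begins with the $n$ \emph{slots}
\[
I_{n,i}=[t_{n,i-1},t_{n,i}],\qquad t_{n,i}=T_n+i\dl_n,\qquad1\le i\le n,
\]
whose total length is $n\dl_n=\tau_n/q_n$. Let $\psi_n$ be given by Lemma~\ref{lem:kernel} with $\tau=\tau_n$, and write $\sk_n=\sk_{\psi_n}$. Then
\begin{equation}\label{flat}
|\sk_n|\le e^{-nq_n/4}\ \text{ on }[0,\dl_n],\qquad|\sk_n|\le e^{-q_n/4}\ \text{ on }[0,n\dl_n].
\end{equation}
Note that $e^{-q_n/4}$ decays faster than every power of $n$.

Fix $\chi\in C_c^\infty(0,1)$ with $\chi\ge0$ and $\int\chi=1$. Let $\chi_{n,i}(t)=\chi((t-t_{n,i-1})/\dl_n)$ and $\omega(y)=(\cos y,\sin y)$. Let $\zeta=(\zeta_{n,i})$ be independent standard Gaussian vectors in $\rr^2$. Define
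\begin{equation}\label{sensor}
h(t,x)=a_n\chi_{n,i}(t)\;\zeta_{n,i}\cdot\omega\big(e^n\qv{x,S(t_{n,i}-t)\psi_n}\big),\qquad t\in I_{n,i},
\end{equation}
and $h=0$ outside the slots. This function is smooth for $t>0$.

By the Borel--Cantelli lemma, $\sup_{n,i}|\zeta_{n,i}|/q_n<\infty$ almost surely. For such $\zeta$, on stage $n$ the sensor is bounded by $K_\zeta a_nq_n$ and is Lipschitz in $x$ with constant $K_\zeta n^{\ka_*}q_n^{4+s/2}$. So for every $\ka>\ka_*$,
\begin{equation}\label{stage}
|h(t,x)-h(t,y)|\le K_{\zeta,\ka}\,n^\ka\min\{\|x-y\|,e^{-n}\}\qquad\text{on stage }n .
\end{equation}
Considering $n\le\ell$ and $n>\ell$ separately, we get \eqref{mod}. Thus $h\in\bigcap_{\ka>\ka_*}\CH_\ka$.

\subsection{Separation of the approximating solutions}
Let $h^N=h\mathbf 1_{\{t\ge T_N\}}$, which retains the stages $n\le N$. This sensor is Lipschitz in $x$, so \eqref{ref} with $h^N$ has a unique solution $x^N$, constructed path by path. Let $\mathbf P$ be the joint law of independent $Y$ and $\zeta$, with expectation $\mathbf E$.

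\begin{prop}\label{prop:sep}
There are numbers $\e_n>0$ such that, for all $N'>N\ge n\ge n_0$,
\[
\mathbf P\big(\|x^{N'}_{T_n}-x^N_{T_n}\|<\e_n\big)\le Kn^{-3}.
\]
\end{prop}

\begin{proof}
Write $x=x^{N'}$, $x'=x^N$, and $f_t=h^{N'}(t,x_t)-h^N(t,x'_t)$. Let $\CG_n$ be generated by the whole path $Y$ and all $\zeta_{k,i}$ with $k>n$. Both $x_{T_n}$ and $x'_{T_n}$ are $\CG_n$-measurable.

For $t\le t_{n,i}$, define the phase $\Theta_{n,i}(t)=e^n\qv{x_t,S(t_{n,i}-t)\psi_n}$. The mild form of \eqref{ref} gives
\begin{equation}\label{phase}
d\Theta_{n,i}(t)=e^n\sk_n(t_{n,i}-t)\big(dY_t-h^{N'}(t,x_t)\,dt\big).
\end{equation}
Define $\Theta'_{n,i}$ from $x'$ in the same way. For $n\le N$, put
\begin{gather*}
D_{n,i}=\Theta_{n,i}(T_n)-\Theta'_{n,i}(T_n),\qquad d_{n,i}=2|\sin(D_{n,i}/2)|,\\
v_{n,i}=\omega(\Theta_{n,i}(t_{n,i-1}))-\omega(\Theta'_{n,i}(t_{n,i-1})).
\end{gather*}
On stage $n=N+1$ only the sensor of $x$ is active. There we put $d_{n,i}=1$ and $v_{n,i}=\omega(\Theta_{n,i}(t_{n,i-1}))$. In both cases let
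\[
d_n=\Big(\frac1n\sum_{i=1}^nd_{n,i}^2\Big)^{1/2}.
\]
The variables $d_{n,i}$ are $\CG_n$-measurable. We follow $d_n$ as $n$ decreases from $N+1$.

\emph{Step 1: the output of one stage.} Let $\gamma_{n,i}=\zeta_{n,i}\cdot v_{n,i}/|v_{n,i}|$, using a fixed unit vector when $v_{n,i}=0$. The vector $v_{n,i}$ is determined by $\CG_n$ and $\zeta_{n,1},\dots,\zeta_{n,i-1}$. By rotation invariance, $\gamma_{n,1},\dots,\gamma_{n,n}$ are independent standard normal variables, independent of $\CG_n$.

Let $A_n\in\CG_{n-1}$ be the event that, for all $i$,
\[
|\zeta_{n,i}|\le q_n\qquad\text{and}\qquad\sup_{t\in I_{n,i}}\Big|\int_{t_{n,i-1}}^t\sk_n(t_{n,i}-r)\,dY_r\Big|\le e^{-2n}.
\]
By the Gaussian tail bound, \eqref{flat}, and Doob's inequality, $\mathbf P(A_n^c)\le n^{-4}$.

On $A_n$, \eqref{flat} and \eqref{phase} show that each of $\Theta_{n,i}$ and $\Theta'_{n,i}$ stays within $2e^{-n}$ of its value at $t_{n,i-1}$ during $I_{n,i}$. In their difference the noise cancels. So on $[T_n,t_{n,i}]$ the difference varies by at most $Ke^na_nq_ne^{-q_n/4}\le n^{-12}$. Since $|\omega(y)-\omega(y')|=2|\sin((y-y')/2)|$, we have $\big||v_{n,i}|-d_{n,i}\big|\le n^{-12}$. Hence, on $A_n$,
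\begin{equation}\label{output}
\big|f_t-a_n\chi_{n,i}(t)\,d_{n,i}\gamma_{n,i}\big|\le a_n\chi_{n,i}(t)\,n^{-10},\qquad t\in I_{n,i}.
\end{equation}

\emph{Step 2: the input of the next stage.} Let $n>n_0$ and $1\le j\le n-1$. By \eqref{phase},
\[
D_{n-1,j}=m_j-e^{n-1}\int_{T_n}^{t_{n,n}}\sk_{n-1}(t_{n-1,j}-r)f_r\,dr,
\]
where $m_j=\Theta_{n-1,j}(T_n)-\Theta'_{n-1,j}(T_n)$ is $\CG_n$-measurable. The arguments of $\sk_{n-1}$ lie in $[\tau_{n-1}/2,2\tau_{n-1}]$, and $e^na_n\dl_n=q_n/\sqrt n$. By Lemma~\ref{lem:kernel}, the numbers
\[
b_{ij}=e^{n-1}a_n\int\sk_{n-1}(t_{n-1,j}-r)\chi_{n,i}(r)\,dr
\]
lie between $cq_n/\sqrt n$ and $q_n/\sqrt n$. Put $\widetilde D_j=m_j-\sum_ib_{ij}d_{n,i}\gamma_{n,i}$. Let $\widetilde d_{n-1}$ be the root mean square of the $n-1$ numbers $2|\sin(\widetilde D_j/2)|$. By \eqref{output},
\begin{equation}\label{close}
|d_{n-1}-\widetilde d_{n-1}|\le\max_j|D_{n-1,j}-\widetilde D_j|\le n^{-8}\qquad\text{on }A_n .
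\end{equation}

Given $\CG_n$, each $\widetilde D_j$ is Gaussian with standard deviation at least $cq_nd_n$. A Gaussian variable $Z$ with any mean and standard deviation $\sigma>0$ has density at most $K(1+1/\sigma)$ modulo $2\pi$. Therefore $\mathbf P(|\sin(Z/2)|\le y)\le K(1+1/\sigma)y$, and integration gives $\mathbf E|\sin(Z/2)|^{-1/2}\le K(1+\sigma^{-1/2})$. By convexity of $y\mapsto y^{-1/4}$, on $\{d_n>0\}$ we get
\begin{equation}\label{lyap}
\mathbf E\big[\widetilde d_{n-1}^{\,-1/2}\mid\CG_n\big]\le K_3\big(1+q_n^{-1/2}d_n^{-1/2}\big),
\end{equation}
where $K_3$ does not depend on $n$, $n_0$, $N$, or $N'$.

\emph{Step 3: iteration.} Let $E_{N+1}$ be the whole space, and define
\[
E_{n-1}=E_n\cap A_n\cap\{\widetilde d_{n-1}\ge2n^{-8}\}\in\CG_{n-1},\qquad U_n=\mathbf E\big[d_n^{-1/2};E_n\big].
\]
By \eqref{close}, $d_{n-1}\ge\widetilde d_{n-1}/2\ge n^{-8}$ on $E_{n-1}$. Thus \eqref{lyap} gives
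\[
U_{N+1}=1,\qquad U_{n-1}\le\sqrt2K_3\big(1+q_n^{-1/2}U_n\big).
\]
We take $n_0$ so large that $\sqrt2K_3q_{n_0}^{-1/2}\le1/2$. Then $U_n\le K$ for all $n$. By \eqref{lyap} and Markov's inequality,
\[
\mathbf P(E_n\setminus E_{n-1})\le\mathbf P(A_n^c)+K(2n^{-8})^{1/2}\le Kn^{-4}.
\]
Hence $\mathbf P(E_n^c)\le Kn^{-3}$. For $n\le N$, on $E_n$ we have
\[
(n+1)^{-8}\le d_n\le e^n\|\psi_n\|\,\|x_{T_n}-x'_{T_n}\| .
\]
The proposition follows with $\e_n=(n+1)^{-8}e^{-n}/\|\psi_n\|$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:neg}}
Fix $\zeta$ with $\sup_{n,i}|\zeta_{n,i}|/q_n<\infty$. Let $(x,Y)$ be a solution with sensor $h$, and let $\Pi(Y,\cdot)$ be the conditional law of the path $x$ given $Y$ under $\PP$. Since $h^N\to h$ uniformly, $\CT_{h^N}\to\CT_h$ uniformly and $\CE_{h^N}\to\CE_h$ in $L^1(\WW)$. By \eqref{law}, $(x^N,Y)\to(x,Y)$ in law.

The law of the second component is fixed, so the convergence is stable \cite{JM81}. This means that $\EE\,\Phi(x^N,Y)\to\EE\,\Phi(x,Y)$ for every bounded Borel $\Phi$ that is continuous in its first argument. Let $\phi_n(y)=(1-\|y\|/\e_n)^+$. Each $x^N$ is a Borel function of $Y$, so two applications of stable convergence give
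\[
p_n(\zeta):=\EE\iint\phi_n(z_{T_n}-z'_{T_n})\,\Pi(Y,dz)\,\Pi(Y,dz')=\lim_{N\to\infty}\lim_{N'\to\infty}\EE\,\phi_n\big(x^{N'}_{T_n}-x^N_{T_n}\big).
\]
By Proposition~\ref{prop:sep} and dominated convergence, $\mathbf E\,p_n\le Kn^{-3}$. Hence $p_n(\zeta)\to0$ for almost every $\zeta$. We fix such a $\zeta$, and with it the deterministic sensor $h$.

Let $x$ and $x'$ be conditionally independent given $Y$, each with law $\Pi(Y,\cdot)$. Then $\PP(x_{T_n}=x'_{T_n})\le p_n\to0$. The difference $\xi=x-x'$ satisfies
\[
\dot\xi-\Dl\xi=-g\,\big(h(t,x_t)-h(t,x'_t)\big),\qquad\xi_0=0 .
\]
The right side is bounded, so $\xi\in L^2(0,1;D(\Dl))\cap H^1(0,1;H)$. On $[T_n,1]$ the sensor is Lipschitz, so $\|\dot\xi-\Dl\xi\|\le K_n\|\xi\|$ there. By backward uniqueness \cite{LM60}, a function with this regularity that satisfies this inequality and vanishes at a time $t>T_n$ vanishes on $[T_n,t]$. Consequently, for every $t>0$,
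\[
\PP(x_t=x'_t)\le\lim_np_n=0 .
\]
So the conditional law of $x_t$ given $\CF^Y_1$ almost surely has no atoms under $\PP$. The corresponding law under $\QQ$ is absolutely continuous with respect to it. The conditional laws given $\CF^Y_t$ are mixtures of those given $\CF_1^Y$. All of them are therefore atomless. \qed

\subsection{Proof of Theorem~\ref{thm:aut}}
Since $g_2=0$ and $x_0=e_2$, every solution satisfies $\qv{x_t,e_2}=e^{-4t}$, whatever the sensor. So there is a Lipschitz function $\mathfrak t:H\to[0,1]$ with $\mathfrak t(x_t)=t$. Let $h$ be the sensor just constructed. Let $\vartheta:\rr\to[0,1]$ be smooth, equal to one on $[-2,2]$, and zero outside $[-3,3]$. For $t\le t_{n,i}$, put
\[
Z_{n,i}(t,x)=\tau_n^{1/2}q_n^{-1}\qv{x,\Dl S(t_{n,i}-t)\psi_n}.
\]
Define $\bar h(t,x)=h(t,x)\,\vartheta(\|x\|)\,\vartheta(Z_{n,i}(t,x))$ on $I_{n,i}$, and $\bar h=0$ outside the slots. Set $h^\circ(x)=\bar h(\mathfrak t(x),x)$.

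The time derivative of the argument of $\omega$ in \eqref{sensor} is $-e^nq_n\tau_n^{-1/2}Z_{n,i}$, and $|Z_{n,i}|\le3$ on the support of $\bar h$. By Lemma~\ref{lem:kernel}, derivatives falling on $\chi_{n,i}$ or on the cutoffs contribute at most $e^{-n}$ times a power of $n$. Hence the part of $\bar h$ supported in stage $n$ is jointly Lipschitz in $(t,x)$, with constant
\[
Kn^{3/2}q_n^4\big(\tau_n^{-s/2}+q_n\tau_n^{-1/2}\big)\le K_\ka n^\ka,\qquad\ka>\max\{\ka_*,2\}.
\]
This part thus satisfies \eqref{stage} jointly in $(t,x)$. A difference of two values of $\bar h$ involves at most two stages, so $h^\circ\in\CH_\ka$ for these $\ka$.

Suppose that $x$ is a strong solution with sensor $h^\circ$. Under $\QQ$ we have $x=X(B)$. Since $\psi_n$ is orthogonal to $e_2$,
\[
Z_{n,i}(t,x_t)=\tau_n^{1/2}q_n^{-1}\int_0^t\sk_n'(t_{n,i}-r)\,dB_r .
\]
This is a Gaussian martingale with variance at most $Kq_n^{-2}$. By the Borel--Cantelli lemma, almost surely it stays in $[-2,2]$ for all large $n$ and all $i$. Also $\|x_t\|\le2$ for small $t$. Hence the stopping time
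\[
\varsigma=\inf\{t:h^\circ(x_t)\ne h(t,x_t)\}\wedge1
\]
is almost surely positive. On $[\varsigma,1]$ the sensor $h$ is Lipschitz, so $x|_{[0,\varsigma]}$ extends, path by path, to a strong solution with sensor $h$. This contradicts Theorem~\ref{thm:neg}. \qed

\section{Consequences for optimal control and numerical approximation}\label{sec:control}

\subsection{Proof of Theorem~\ref{thm:value}}
We use the completion of squares for the linear regulator \cite{Ich79}. Let $P_t$ be the strongly continuous solution of the Riccati equation of the fully observed problem, and put $\mathsf p_t=P_tg$. For square-integrable controls adapted to $B$,
\begin{equation}\label{square}
J(u)=V_0+\frac12\EE^\QQ\int_0^1|u_t+\qv{\mathsf p_t,x_t}|^2dt .
\end{equation}
Likewise, if $v\in L^2(0,1)$ and $y_t=\int_0^tS(t-r)g\,v_r\,dr$, then
\begin{equation}\label{square-det}
\int_0^1(\|y_t\|^2+v_t^2)\,dt+\|y_1\|^2=\int_0^1|v_t+\qv{\mathsf p_t,y_t}|^2dt .
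\end{equation}

For a step control, put $w=B+\int_0^\cdot u$. Then $x=X(w)$ and $\CT_hw=Y+\int_0^\cdot u$. By induction over the partition, $Y_{\cdot\wedge t_i}$ and $(\CT_hw)_{\cdot\wedge t_i}$ determine each other. So the step controls are exactly the bounded step feedbacks $u_t=\alpha_t(w)$ whose value on $(t_i,t_{i+1}]$ is a function of $(\CT_hw)_{\cdot\wedge t_i}$. Under any bounded step feedback $\alpha$, the law of $w$ is
\[
\WW^\alpha=\exp\Big(\int_0^1\alpha_t\,dw_t-\frac12\int_0^1\alpha_t^2\,dt\Big)\WW .
\]

Suppose that a strong solution exists. By \eqref{law}, $w_{\cdot\wedge t}$ is $\WW$-a.s.\ a function of $(\CT_hw)_{\cdot\wedge t}$ for every $t$. So every bounded step feedback of $w$ is almost surely a step control. These feedbacks are the same as the bounded step processes adapted to $B$, which are dense among the square-integrable adapted controls. The cost is continuous in $L^2$, so $V(h)=V_0$.

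Conversely, suppose that $V(h)=V_0$. Let $\alpha^*_t(w)=-\qv{\mathsf p_t,X_t(w)}$. Since $|\alpha^*_t(w)|\le K(1+\sup_{r\le t}|w_r|)$, the measure $\WW^{\alpha^*}$ is a probability equivalent to $\WW$ \cite[Corollary~3.5.16]{KS91}. By \eqref{square},
\[
J(u)-V_0=\frac12\int\|\alpha-\alpha^*\|_{L^2(0,1)}^2\,d\WW^\alpha ,
\]
which is the relative entropy of $\WW^\alpha$ with respect to $\WW^{\alpha^*}$. Along a minimizing sequence $\alpha^n$, Pinsker's inequality gives $\WW^{\alpha^n}\to\WW^{\alpha^*}$ in total variation. Hence $\|\alpha^n-\alpha^*\|_{L^2(0,1)}\to0$ in probability under $\WW^{\alpha^*}$, and so under $\WW$. Since $\alpha^*$ is continuous in time, each $\alpha_t^*$ is $\WW$-a.s.\ a function of $\CT_hw$. The same is then true of the Wiener integrals
\[
\int_0^t\qv{\mathsf p_t,S(t-r)g}\,dw_r,\qquad t\in[0,1].
\]

Their integrands span a dense subspace of $L^2(0,1)$. Indeed, if $v$ is orthogonal to all of them, then $\qv{\mathsf p_t,y_t}\equiv0$. Identity \eqref{square-det} gives $y\equiv0$, and so $v=0$ because $g\ne0$. Thus $w$ is $\WW$-a.s.\ a function of $\CT_hw$.

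By \eqref{law}, any solution $x$ of \eqref{ref} with $u=0$ is a function of $Y$. Under $\PP$, the increments of $Y$ after time $t$ are independent of $\CF_t$. Hence $x_t=\EE^\PP[x_t\mid\CF^Y_1]=\EE^\PP[x_t\mid\CF^Y_t]$, and $x$ is strong. \qed

\subsection{The branching algorithm}
In \cite[Section~5.2]{CQY25}, particles move according to a discretization of \eqref{ref} driven by the observed path, and offspring start at the position of their parent. In our model all particles start from the same point and receive no private noise. So they coincide at all times. The approximate filter $\widehat\pi_t$ is therefore a Dirac mass at an $\CF^Y_t$-measurable point $\widehat x_t$.

\begin{cor}
Let $h$ be the sensor of Theorem~\ref{thm:neg}, and let $u=0$ and $t\in(0,1]$. Let $\pi_t$ be the conditional law of $x_t$ given $\CF^Y_t$ under $\QQ$, and let $W_2$ be the quadratic Wasserstein distance. There is $c_t>0$ such that
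\[
\EE^\QQ\,W_2(\widehat\pi_t,\pi_t)^2\ge c_t
\]
for every number of particles, every mesh, and every time step.
\end{cor}

\begin{proof}
The left side equals $\EE^\QQ\|x_t-\widehat x_t\|^2$. This is at least $c_t:=\EE^\QQ\|x_t-\EE^\QQ[x_t\mid\CF^Y_t]\|^2$, which is positive because $\pi_t$ has no atoms.
\end{proof}

\section{Examples}\label{sec:ex}

\begin{exm}[Constant profile]
Let $g\equiv1$. Then $g_k=2\sqrt{2/\pi}\,k^{-1}$ for odd $k$, and $g_k=0$ for even $k$. Assumption~\ref{ass} holds with $s=1/2$, so $\ka_*=7/4$. With the sensor of Theorem~\ref{thm:aut}, the problem \eqref{system}--\eqref{cost} meets all requirements of \cite[Assumption~2.1]{CQY25} on the state coefficients, the cost, and the initial state. Its sensor is bounded and H\"older continuous of every order less than one. Yet the state equation for the zero control has no strong solution.
\end{exm}

\begin{exm}[Parabolic profile]
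Let $g(\lambda)=\lambda(\pi-\lambda)$. Then $g_k=4\sqrt{2/\pi}\,k^{-3}$ for odd $k$, and $g_k=0$ for even $k$. Here $s=5/2$ and $\ka_*=11/4>2$. By Theorems~\ref{thm:pos} and~\ref{thm:aut}, this threshold is sharp even among sensors independent of time.
\end{exm}

\section{Concluding remarks}\label{sec:rem}

Under Assumption~\ref{ass}, the exponent $(3+s)/2$ is the exact limit, on the scale $r\log^\ka(1/r)$, for strong solvability of \eqref{ref} with time-dependent sensors. It is also the exact limit up to which every such sensor attains the full-information value.

The gain over Osgood's condition requires a sensor that is free of the control. To see this, let $g_1\neq0$, remove $u$ from the drift, and take $h(x,u)=-g_1^{-1}\varrho(\qv{x,e_1}-u)$ with the control $u_t=\qv{X_t(Y),e_1}$. Then $y_t=\qv{x_t,e_1}-u_t$ solves $\dot y=-y+\varrho(y)$ with $y_0=0$, and the noise has disappeared. If $\varrho(0)=0$ and $\varrho(y)=y+y\log^\ka(1/y)$ for small $y>0$, uniqueness fails for every $\ka>1$.

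Two questions remain open. For sensors independent of time and $s<1$, our results do not decide the range $\ka_*<\ka\le2$. We also do not know the threshold for a nonlinear reaction term or a multiplicative coefficient $g$, since Lemma~\ref{lem:uc} relies on the analyticity in time of the linear response.

\begin{thebibliography}{99}

\bibitem{Ben92} A. Bensoussan, \emph{Stochastic Control of Partially Observable Systems}, Cambridge University Press, 1992.

\bibitem{CQY25} Y. Cao, H. Qian, and G. Yin, \emph{Optimal control of stochastic partial differential equations with partial observations: stochastic maximum principles and numerical approximation}, arXiv:2504.14431, 2025.

\bibitem{CG16} R. Catellier and M. Gubinelli, \emph{Averaging along irregular curves and regularisation of ODEs}, Stochastic Process. Appl., 126 (2016).

\bibitem{CHM22} P.-E. Chaudru de Raynal, I. Honor\'e, and S. Menozzi, \emph{Strong regularization by Brownian noise propagating through a weak H\"ormander structure}, Probab. Theory Related Fields, 184 (2022).

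\bibitem{DF10} G. Da Prato and F. Flandoli, \emph{Pathwise uniqueness for a class of SDE in Hilbert spaces and applications}, J. Funct. Anal., 259 (2010).

\bibitem{DFPR13} G. Da Prato, F. Flandoli, E. Priola, and M. R\"ockner, \emph{Strong uniqueness for stochastic evolution equations in Hilbert spaces perturbed by a bounded measurable drift}, Ann. Probab., 41 (2013).

\bibitem{Dav07} A. M. Davie, \emph{Uniqueness of solutions of stochastic differential equations}, Int. Math. Res. Not. IMRN, (2007).

\bibitem{FR71} H. O. Fattorini and D. L. Russell, \emph{Exact controllability theorems for linear parabolic equations in one space dimension}, Arch. Rational Mech. Anal., 43 (1971).

\bibitem{FP82} W. H. Fleming and \'E. Pardoux, \emph{Optimal control for partially observed diffusions}, SIAM J. Control Optim., 20 (1982).

\bibitem{HR26} E. Hess-Childs and K. Rowan, \emph{Sharp pathwise nonuniqueness for additive SDEs}, arXiv:2604.23883, 2026.

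\bibitem{Ich79} A. Ichikawa, \emph{Dynamic programming approach to stochastic evolution equations}, SIAM J. Control Optim., 17 (1979).

\bibitem{JM81} J. Jacod and J. M\'emin, \emph{Sur un type de convergence interm\'ediaire entre la convergence en loi et la convergence en probabilit\'e}, S\'eminaire de Probabilit\'es XV, Lecture Notes in Math. 850, Springer, 1981.

\bibitem{KS91} I. Karatzas and S. E. Shreve, \emph{Brownian Motion and Stochastic Calculus}, 2nd ed., Springer, 1991.

\bibitem{Le20} K. L\^e, \emph{A stochastic sewing lemma and applications}, Electron. J. Probab., 25 (2020).

\bibitem{LT95} X. Li and S. Tang, \emph{General necessary conditions for partially observed optimal stochastic controls}, J. Appl. Probab., 32 (1995).

\bibitem{LM60} J.-L. Lions and B. Malgrange, \emph{Sur l'unicit\'e r\'etrograde dans les probl\`emes mixtes paraboliques}, Math. Scand., 8 (1960).

\bibitem{MP17} F. Masiero and E. Priola, \emph{Well-posedness of semilinear stochastic wave equations with H\"older continuous coefficients}, J. Differential Equations, 263 (2017).

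\bibitem{QYCZ26} H. Qian, G. Yin, Y. Cao, and G. Zhang, \emph{Maximum principles for partially observed controls of forward SPDEs and backward SDEs with jumps}, arXiv:2603.01188, 2026.

\bibitem{RY99} D. Revuz and M. Yor, \emph{Continuous Martingales and Brownian Motion}, 3rd ed., Springer, 1999.

\bibitem{Rob95} L. Robbiano, \emph{Fonction de co\^ut et contr\^ole des solutions des \'equations hyperboliques}, Asymptotic Anal., 10 (1995).

\bibitem{Tan98} S. Tang, \emph{The maximum principle for partially observed optimal control of stochastic differential equations}, SIAM J. Control Optim., 36 (1998).

\bibitem{Tsi75} B. S. Tsirelson, \emph{An example of a stochastic differential equation having no strong solution}, Theory Probab. Appl., 20 (1975).

\bibitem{Ver80} A. Yu. Veretennikov, \emph{On strong solutions and explicit formulas for solutions of stochastic integral equations}, Mat. Sb., 111 (1980).

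\bibitem{Zvo74} A. K. Zvonkin, \emph{A transformation of the phase space of a diffusion process that removes the drift}, Mat. Sb., 93 (1974).

\end{thebibliography}
\end{document}
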